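# Gaussian combs and an asymptotically sharp mixed-norm uncertainty principle

Claude

*Autonomous unpublished manuscript*

## Abstract

The mixed-norm uncertainty principle states that $\operatorname{ns}(f)\operatorname{ns}(\hat f)\ge N$ for every nonzero function $f$ on an abelian group of size $N$, where $\operatorname{ns}$ denotes numerical sparsity. We strengthen it using the relative distance from $f$ to sums of $n$ Gaussian combs (discretized and periodized Gaussians) of bounded norm and rank less than $d$. In the limit of large $n$, we find the best lower bound in terms of this distance, uniformly over all finite abelian groups. The bound involves the best constant $\kappa_d$ for the same inequality on $\mathbb R^d$, whose exact value remains unknown. As a consequence, for prime $N$ the minimum of $\operatorname{ns}(f)+\operatorname{ns}(\hat f)$ is $(2\sqrt{\kappa_1}+o(1))\sqrt N$, where $e/2\le\kappa_1<1.91$.

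Using Raghavan's form of Freiman's theorem, we also show that if $\operatorname{ns}(f)\operatorname{ns}(\hat f)\le KN$, then $f$ is within relative distance $\epsilon\le1/2$ of a sum of $\exp(O_\beta(\log^{3+\beta}(K/\epsilon)))$ Gaussian combs, for every $\beta>0$. The same holds for the Donoho–Stark uncertainty principle, up to an additional error proportional to the concentration parameters.

# I. Introduction

## 1.1 Discrete uncertainty principles

A signal cannot be sparse in both time and frequency, and many guarantees in compressed sensing rest on quantitative forms of this fact. Let $G$ be an abelian group of size $N$, let $\ell(G)$ be the space of complex functions on $G$, and write
$$\hat f[\chi]=N^{-1/2}\sum_{x\in G} f[x]\overline{\chi[x]},\qquad \operatorname{ns}(f)=\|f\|_1^2/\|f\|_2^2 .$$
Lewis [16, Theorem 6] proved the mixed-norm uncertainty principle
$$\operatorname{ns}(f)\operatorname{ns}(\hat f)\ge N. \tag{1}$$
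She showed that equality holds exactly for Dirac combs, and that a discretized and periodized Gaussian on $\mathbb Z_N$ comes within a constant factor of equality. The same Gaussian nearly saturates the Donoho–Stark uncertainty principle [4]. Bandeira, Lewis and Mixon [2] bounded the constant factor by $2+o(1)$. For prime $N$, these results place the minimum of $\operatorname{ns}(f)+\operatorname{ns}(\hat f)$ between $2\sqrt N$ and $(2\sqrt2+o(1))\sqrt N$.

Wigderson and Wigderson [25] give versions of (1) for other norms and operators. The regime in which the product is $(1+o(1))N$ is governed by near equality in the Hausdorff–Young inequality, studied by Fournier [10] and by Eisner and Tao [7]. Here we ask what the best constant in (1) is for functions away from Dirac combs, and whether combs and Gaussians account for every function within a constant factor of equality.

The first answer involves the Euclidean constants
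$$\kappa_d:=\inf\left\{\frac{\|F\|_1^2\|\hat F\|_1^2}{\|F\|_2^4}: F,\hat F\in L^1(\mathbb R^d),\ F\ne0\right\},\qquad \hat F(\xi)=\int F(y)e^{-2\pi i\langle\xi,y\rangle}dy .$$
Edwin [5, Theorem 1.5] deduced $\kappa_d\ge(e/2)^d$ from Beckner's inequality, and later found the exponential growth rate of the radial version [6]. In Appendix A we check that $\kappa_d$ is nondecreasing and that $\kappa_1<1.91$.

## 1.2 Main results

We first place Dirac combs and discrete Gaussians in one family.

**Definition 1.** A *model of rank $d$* in $G$ is a triple $\Pi=(\Gamma,H,\varphi)$, where $\Gamma\subset\mathbb R^d$ is a lattice of full rank, $H\le G$ is a subgroup, and $\varphi:\Gamma\to G$ is a homomorphism. Its *Gaussian* is
$$g_\Pi[x]:=c_\Pi\sum_{u\in\Gamma}e^{-\pi|u|^2}\,1_H[x-\varphi(u)],$$
with $c_\Pi>0$ chosen so that $\|g_\Pi\|_1=1$. A *Gaussian comb of rank $d$* is a function $c\,\chi\,g_\Pi[\,\cdot-a]$ with $c\in\mathbb C$, $\chi\in\hat G$ and $a\in G$.

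Rank $0$ gives the Dirac combs, and the Gaussians in [2, 16] have rank $1$.

**Definition 2.** For nonzero $f\in\ell(G)$, let
$$\sigma_{n,d}(f):=\inf\frac{\|f-(h_1+\dots+h_n)\|_2}{\|f\|_2},$$
where each $h_j$ is a Gaussian comb of rank less than $d$ with $\|h_j\|_2\le\|f\|_2$. For $\sigma\in[0,1]$, let
$$\Phi_d(\sigma):=\min\Big\{\kappa_d,\ \big(\sqrt{1-\sigma^2}+\kappa_d^{1/4}\sigma\big)^4\Big\}.$$

The expression in parentheses is concave and equals $\kappa_d^{1/4}$ at $\sigma=1$. Hence $\Phi_d$ is continuous and nondecreasing. It starts at $\Phi_d(0)=1$ and equals $\kappa_d$ once $(1+\sigma)/(1-\sigma)\ge\sqrt{\kappa_d}$. In particular, $\Phi_1(\sigma)=\kappa_1$ for $\sigma\ge1/6$.

**Theorem 1.** *Fix an integer $d\ge1$ and $\epsilon>0$.*

*(a) There exists $n=n(d,\epsilon)$ such that for every abelian group $G$ of size $N$ and every nonzero $f\in\ell(G)$,*
$$\operatorname{ns}(f)\operatorname{ns}(\hat f)\ge\big(\Phi_d(\sigma_{n,d}(f))-\epsilon\big)N .$$

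*(b) For every $n$ and $\sigma\in[0,1]$, there exist $G$ and $f$ with $\sigma_{n,d}(f)\ge\sigma-\epsilon$ and $\operatorname{ns}(f)\operatorname{ns}(\hat f)\le(\Phi_d(\sigma)+\epsilon)N$.*

Our proof gives no explicit value of $n(d,\epsilon)$. If the rank is allowed to grow, we obtain explicit bounds. Below, $P_T$ and $P_W$ denote time- and frequency-limiting to $T\subseteq G$ and $W\subseteq\hat G$.

**Theorem 2.** *For every $\beta>0$ there exists $C$ with the following property. Let $K\ge1$ and $0<\epsilon\le1/2$, and take integers*
$$d\ge C\log^{1+\beta}(K/\epsilon),\qquad n\ge\exp\big(C\log^{3+\beta}(K/\epsilon)\big).$$
*Let $f$ be a nonzero function on an abelian group of size $N$.*

*(a) If $\operatorname{ns}(f)\operatorname{ns}(\hat f)\le KN$, then $\sigma_{n,d}(f)\le\epsilon$.*

*(b) If $\|f-P_Tf\|_2\le\epsilon_T\|f\|_2$, $\|f-P_Wf\|_2\le\epsilon_W\|f\|_2$ and $|T||W|\le KN$, then $\sigma_{n,d}(f)\le2\epsilon_T+2\epsilon_W+\epsilon$.*

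When $G$ has few subgroups, Theorem 1 improves (1) without reference to combs.

**Corollary 1.** *(a) For every $\epsilon>0$ there exists $M$ such that, if $N$ is prime and $f\in\ell(\mathbb Z_N)$ has $\operatorname{ns}(f),\operatorname{ns}(\hat f)\ge M$, then $\operatorname{ns}(f)\operatorname{ns}(\hat f)\ge(\kappa_1-\epsilon)N$. The constant $\kappa_1$ cannot be increased.*

*(b) Let $N\to\infty$ through integers whose largest divisor not exceeding $\sqrt N$ is $o(\sqrt N)$, for example through the primes. Then*
$$\min_{0\ne f\in\ell(\mathbb Z_N)}\big(\operatorname{ns}(f)+\operatorname{ns}(\hat f)\big)=(2\sqrt{\kappa_1}+o(1))\sqrt N .$$

Since $2.33<2\sqrt{\kappa_1}<2.77$, neither of the earlier constants $2$ and $2\sqrt2$ is optimal for prime $N$.

## 1.3 Outline

Chapter II develops Gaussian combs and a covering lemma. That lemma combines the Balog–Szemerédi–Gowers and Freiman theorems, as Green and Sanders [12] did for integer-valued functions of small Fourier $1$-norm. The link between additive energy and uncertainty principles also appears in [3, 14].

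In Chapter III, we prove Theorem 1 by a splitting argument in the spirit of concentration compactness [18]. In Chapter IV, we prove Theorem 2 using a cutoff built from random radii, an idea adapted from graph decomposition [17, 19]. Chapter V proves Corollary 1 and applies it to demixing, and Chapter VI lists open problems.

# II. Gaussian combs

In this chapter, we collect the tools that both theorems require.

## 2.1 Background

Put $\|f\|_A:=N^{-1/2}\|\hat f\|_1$. This is the sum of the moduli of the coefficients when $f$ is written as a combination of characters. With $(u*v)[x]=\sum_yu[y]v[x-y]$, we have
$$\|f\|_\infty\le\|f\|_A,\qquad\|uv\|_A\le\|u\|_A\|v\|_A,\qquad\|u*v\|_A\le\|u\|_2\|v\|_2,$$
and
$$\frac{\operatorname{ns}(f)\operatorname{ns}(\hat f)}N=\left(\frac{\|f\|_1\|f\|_A}{\|f\|_2^2}\right)^2. \tag{2}$$

For $Y\subseteq G$ and a symmetric set $V\ni0$, the *plateau* of $(Y,V)$ is the classical function $\psi=1_{Y+V}*1_V/|V|$. It takes values in $[0,1]$, equals $1$ on $Y$, vanishes outside $Y+V+V$, and satisfies
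$$\|\psi\|_1=|Y+V|,\qquad\|\psi\|_A\le(|Y+V|/|V|)^{1/2}. \tag{3}$$

Let $B(s)$ be the closed Euclidean ball of radius $s$ about $0$. For a model of rank $d$, write
$$Q(s):=H+\varphi(\Gamma\cap B(s)).$$
A *progression of rank $d$* is a translate of $Q(1)$. The sets $Q(s)$ are symmetric, and $Q(s)+Q(s')\subseteq Q(s+s')$. Take a maximal subset of $\Gamma\cap B(s)$ with pairwise distances greater than $s'$. Comparing volumes shows that
$$Q(s)\text{ is covered by at most }(1+2s/s')^d\text{ translates of }Q(s'). \tag{4}$$
The same holds for the sets $\Gamma\cap B(s)$.

The *weight* of a finite sum $\sum_j h_j$ is $\sum_j\|h_j\|_2$. Maurey's sampling argument [20] converts small weight into few terms.

**Lemma 1.** *Let $h=\sum_j h_j$ be a sum of weight at most $B$ in a Hilbert space. For every $n$, the vector $h$ is within $B/\sqrt n$ of a sum of $n$ multiples of the $h_j$, each of norm at most $B/n$.*

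*Proof.* We may assume the weight equals $B>0$. Let $X=Bh_j/\|h_j\|$ with probability $\|h_j\|/B$. The average of $n$ independent copies of $X$ has mean $h$ and variance at most $B^2/n$. ∎

## 2.2 Properties of Gaussian combs

The next estimates are standard for lattice Gaussians; compare Banaszczyk [1].

**Lemma 2.** *Let $\Pi$ have rank $d$, let $g=g_\Pi$, and let $R>0$.*

*(a) The function $\hat g$ is a positive multiple of $g_{\Pi'}$ for a model $\Pi'$ of rank $d$ in $\hat G$. Hence $\|g\|_A=\|g\|_\infty=g[0]$.*

*(b) On $Q(R)$, we have $g\ge e^{-\pi R^2}g[0]$.*

*(c) We have $g[0]\le2^{d/2}\|g\|_2^2$.*

*(d) We have $\sum_{x\notin Q(R)}g[x]\le2^{d/2}e^{-\pi R^2/2}$ and $\sum_{x\notin Q(R)}g[x]^2\le2^de^{-\pi R^2/2}\|g\|_2^2$.*

*(e) Let $Q'(R)$ be the set associated with $\Pi'$. If $\hat v$ is supported in $\chi Q'(R)$, then $v=\chi\cdot(c*g)$ for some $c\in\ell(G)$ with $\|c\|_2\le e^{\pi R^2}\|v\|_2$.*

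*Proof.* Write $\rho(u)=e^{-\pi|u|^2}$ and $\Lambda=\varphi^{-1}(H)$. This is a lattice of full rank, and we denote its dual by $\Lambda^*$.

(a) The transform $\hat g$ vanishes outside $H^\perp$. For $\chi\in H^\perp$, Poisson summation shows that $\hat g[\chi]$ is a fixed positive multiple of $\sum\rho(\xi)$, summed over those $\xi\in\mathbb R^d$ with $e^{2\pi i\langle\xi,u\rangle}=\chi[\varphi(u)]$ for all $u\in\Gamma$. Every such $\xi$ lies in $\Lambda^*$.

Conversely, each $\xi\in\Lambda^*$ defines a character $h+\varphi(u)\mapsto e^{2\pi i\langle\xi,u\rangle}$ of $G_0=H+\varphi(\Gamma)$. Extending these characters to $G$ for $\xi$ in a basis of $\Lambda^*$ gives a homomorphism $\varphi':\Lambda^*\to\hat G$. Take $\Pi'=(\Lambda^*,G_0^\perp,\varphi')$. The last assertion follows from $\hat g\ge0$.

(b) For $h\in H$, pairing $\lambda$ with $-\lambda$ gives
$$g[h+\varphi(u)]=c_\Pi\sum_{\lambda\in\Lambda}\rho(u+\lambda)=c_\Pi\rho(u)\sum_{\lambda\in\Lambda}\rho(\lambda)\cosh(2\pi\langle u,\lambda\rangle)\ge\rho(u)g[0].$$

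(c) Let $\Theta(s)=\sum_{u\in\Gamma}e^{-\pi s|u|^2}$. By Poisson summation, $s^{d/2}\Theta(s)$ is nondecreasing. Since $c_\Pi|H|\Theta(1)=1$, the last display gives
$$\|g\|_2^2=c_\Pi\sum_{u\in\Gamma}\rho(u)\sum_{h\in H}g[h+\varphi(u)]\ge g[0]\frac{\Theta(2)}{\Theta(1)}\ge2^{-d/2}g[0].$$

(d) The first sum is at most $\Theta(1)^{-1}\sum_{|u|>R}\rho(u)\le e^{-\pi R^2/2}\Theta(1/2)/\Theta(1)$, and $\Theta(1/2)\le2^{d/2}\Theta(1)$. The second bound follows from the first, using (a) and (c).

(e) The function $\sqrt N\hat g$ equals $1$ at the trivial character. By (a) and (b), it is at least $e^{-\pi R^2}$ on $Q'(R)$. Divide the transform of $\bar\chi v$ by it to obtain $\hat c$. ∎

By (2) and Lemma 2(c), every nonzero Gaussian comb $h$ of rank $d$ satisfies $\operatorname{ns}(h)\operatorname{ns}(\hat h)\le2^dN$. Next, we expand a localized function in the combs of a single model.

**Lemma 3.** *Let $\Pi$ have rank $d$, let $R>0$, and let $v$ be supported in $Y$. Then $v$ is within $2^de^{-\pi R^2/2}\|v\|_2$ of a sum of Gaussian combs of $\Pi$ with weight at most $e^\pi|Y+Q(R)|\,|Q(1)|^{-1/2}\|v\|_A$.*

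*Proof.* Let $g=g_\Pi$ and $\omega=\|g\|_2^{-2}\sum_{a\in Y+Q(R)}g[\,\cdot-a]^2$. By Lemma 2(d), we have $1-2^de^{-\pi R^2/2}\le\omega\le1$ on $Y$, so $v\omega$ is close enough to $v$. In the sum defining $v\omega$, expand each factor $v\,g[\,\cdot-a]$ in characters. The resulting weight is at most $|Y+Q(R)|\,\|v\|_A\,g[0]/\|g\|_2$. Finally, $g[0]/\|g\|_2\le e^\pi|Q(1)|^{-1/2}$ by Lemma 2(b). ∎

## 2.3 Covering by progressions

We use two results from additive combinatorics. Let $E(S)$ count the solutions of $x_1+x_2=x_3+x_4$ in $S$.

**Theorem 3** (Balog–Szemerédi–Gowers; see [23, Section 2.5]). *There is an absolute constant $C$ such that, if $K\ge2$ and $E(S)\ge|S|^3/K$, then some $S'\subseteq S$ has $|S'|\ge K^{-C}|S|$ and $|S'+S'|\le K^C|S'|$.*

**Theorem 4** (Raghavan [21, Theorem 1.4]). *For every $\beta>0$ there exists $C$ with the following property. Suppose $|S+S|\le K|S|$, and let $D=C\log^{1+\beta}(2K)$. Then $S$ is covered by at most $e^D$ translates of a set $H+\varphi(\mathbb Z^d\cap\mathcal C)$ of size at most $e^D|S|$. Here $H$ is a subgroup, $\varphi$ is a homomorphism, $\mathcal C$ is a symmetric convex body, and $d\le D$.*

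Theorem 1 needs only some bound on $D$ in terms of $K$, which is due to Green and Ruzsa [11]. With Sanders's bound [22] in place of Theorem 4, our proof gives Theorem 2 with exponent $3+\beta$ for $d$ and $9+\beta$ for $\log n$.

**Lemma 4.** *For every $\beta>0$ there exists $C$ with the following property. Let $0<\delta\le1/2$, $m>0$ and $D=C\log^{1+\beta}(1/\delta)$. Suppose $\|f\|_2\le1$, $\|f\|_A\le m^{-1/2}$ and $|T|\le m/\delta^2$. Then there is a union $U$ of at most $e^D$ progressions, each of rank at most $D$ and size between $e^{-D}m$ and $e^D|T|$, such that $\|f1_{T\setminus U}\|_2\le\delta$.*

*Proof.* Suppose $S\subseteq T$ and $\|f1_S\|_2>\delta$. Since $|f|\le m^{-1/2}$, we have $|S|\ge\delta^2m$. Hölder's inequality gives $\|\hat f\|_{4/3}^4\le\|\hat f\|_1^2\|\hat f\|_2^2\le N/m$, and so
$$\delta^8\le|\langle\hat f,\widehat{f1_S}\rangle|^4\le\|\hat f\|_{4/3}^4\,\|\widehat{f1_S}\|_4^4\le\frac Nm\cdot\frac{E(S)}{Nm^2}.$$
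Thus $E(S)\ge\delta^{14}|S|^3$. Theorem 3 gives $S'\subseteq S$ with $|S'|\ge\delta^{O(1)}m$ and $|S'+S'|\le\delta^{-O(1)}|S'|$.

Starting with $S=T$, remove such subsets until $\|f1_S\|_2\le\delta$. This takes at most $\delta^{-O(1)}$ steps. Apply Theorem 4, with $\beta/2$, to each removed set $S'$. By John's theorem, a linear change of variables gives $B(d^{-1/2})\subseteq\mathcal C\subseteq B(1)$. By (4), replacing $\mathcal C$ with $B(1)$ multiplies the size of the covering set by at most $(1+2\sqrt d)^d$, which is absorbed by passing from $\beta/2$ to $\beta$. The lower bound on the sizes holds because the translates cover $S'$. ∎

# III. A sharpened mixed-norm uncertainty principle

In this chapter, we prove Theorem 1. We first transfer the Euclidean inequality to a single progression. We then arrange that different progressions barely interact, and finish with examples that show the bound is attained.

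## 3.1 Transference from Euclidean space

**Definition 3.** Let $t\ge1$. A model of rank $d$ is *$t$-regular* if $\varphi(u)\notin H$ for every nonzero $u\in\Gamma\cap B(t)$, and $\Gamma\cap B(1/t)$ spans $\mathbb R^d$.

Models of rank $0$ are $t$-regular for all $t$. The following is a version of the usual rank reduction for improper progressions [24].

**Lemma 5.** *If a model of rank $d$ is not $t$-regular, then there is a model of smaller rank, with associated sets $\tilde Q(s)$, such that $\tilde Q(1)\subseteq Q(1+t)$ and $Q(1)$ is covered by at most $(1+2t)^d$ translates of $\tilde Q(1)$.*

*Proof.* Suppose first that $0\ne u_0\in\Gamma\cap B(t)$ and $\varphi(u_0)\in H$. Let $p$ be the orthogonal projection onto $u_0^\perp$. Then $p\Gamma$ is a lattice, and $p:\Gamma\to p\Gamma$ has a homomorphic right inverse $\iota$. The model $(p\Gamma,\ H+\varphi(\Gamma\cap\mathbb Ru_0),\ \varphi\circ\iota)$ has
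$$\tilde Q(1)=H+\varphi(\{u\in\Gamma:|pu|\le1\})\supseteq Q(1).$$
Subtracting integer multiples of $u_0$ from $u$ shows that $\tilde Q(1)\subseteq Q(1+t)$.

Otherwise, $\Gamma\cap B(1/t)$ spans a proper subspace. Intersect $\Gamma$ with this subspace. Then $Q(1/t)\subseteq\tilde Q(1)\subseteq Q(1)$, and (4) applies. ∎

**Lemma 6.** *For every $d\ge1$ and $0<\eta\le1$ there exist $s,t\ge1$ such that, for every $t$-regular model of rank $d$, every $f\in\ell(G)$ and every $a\in G$,*
$$\sum_{x\in a+Q(1)}|f[x]|^2\le\kappa_d^{-1/2}\|f\|_A\sum_{x\in a+Q(s)}|f[x]|+\eta\|f\|_A^2\,|Q(1)|.$$

*Proof.* Assume $a=0$ and $\|f\|_A=1$. Let $\theta(y)=\prod_i\max\{1-|y_i|/b,0\}$, where $b$ is so large that $\theta^2\ge1-\eta/4$ on $B(2)$. Then $\|\hat\theta\|_1=1$. Put
$$s=b\sqrt d+1,\qquad\Gamma_1=\Gamma\cap B(1),\qquad\Gamma_s=\Gamma\cap B(s),\qquad M=(1+2s)^d,$$
so that $|\Gamma_s|\le M|\Gamma_1|$.

If $t\ge2s$, the map $(h,u)\mapsto h+\varphi(u)$ is injective on $H\times\Gamma_s$. For each $h\in H$, the function $F(u)=f[h+\varphi(u)]$ has the form $\sum_ja_je^{2\pi i\langle\xi_j,u\rangle}$ with $\sum_j|a_j|\le1$. It therefore suffices to prove, for every such $F$, that
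$$\sum_{u\in\Gamma_1}|F(u)|^2\le\kappa_d^{-1/2}\sum_{u\in\Gamma_s}|F(u)|+\eta|\Gamma_1|. \tag{5}$$
Apply Lemma 1 with the uniform probability measure on $\Gamma_s$. It replaces $F$ with a function of the same form having $J$ terms, and changes the two sums in (5) by at most $3MJ^{-1/2}|\Gamma_1|$ in total. Fix $J$ with $3MJ^{-1/2}\le\eta/2$. It remains to prove (5) for $J$-term functions, with $\eta/2$ in place of $\eta$.

Choose an integer $L\ge d$ so that $\gamma:=2\pi d/L$ satisfies $(M+2)\gamma\le\eta/4$, and take $t=\max\{2s,L^{Jd+1}\}$. Pick linearly independent $v_1,\dots,v_d\in\Gamma\cap B(1/t)$. By Dirichlet's theorem, there is an integer $1\le q\le L^{Jd}$ such that every $q\langle\xi_j,v_i\rangle$ is within $1/L$ of an integer. The vectors $w_i=qv_i$ have length at most $1/L$. They generate a sublattice $\Gamma_0$ whose fundamental parallelepiped $\Omega$ lies in $B(1)$.

Choose $\xi_j'\in\mathbb R^d$ with $\langle\xi_j',w_i\rangle\equiv\langle\xi_j,w_i\rangle\pmod 1$ and $|\langle\xi'_j,w_i\rangle|\le1/L$ for all $i$. For $z\in\Gamma$ and $y\in\mathbb R^d$, define
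$$F_z(y)=\sum_ja_je^{2\pi i\langle\xi_j,z\rangle}e^{2\pi i\langle\xi_j',y-z\rangle}.$$
Then $|F_z(y)-F(u)|\le\gamma$ whenever $u\in z+\Gamma_0$ and $y\in u+\Omega$. The Fourier transform of $\theta F_z$ has $1$-norm at most $1$, so
$$\int\theta^2|F_z|^2\le\kappa_d^{-1/2}\int\theta|F_z|.$$
A cell $u+\Omega$ with $|u|\le1$ lies in $B(2)$, and a cell meeting the support of $\theta$ has $|u|\le s$. Dividing by the volume of $\Omega$ gives
$$\sum_{u\in(z+\Gamma_0)\cap B(1)}\big(|F(u)|^2-2\gamma-\eta/4\big)\le\kappa_d^{-1/2}\sum_{u\in(z+\Gamma_0)\cap B(s)}\big(|F(u)|+\gamma\big).$$
Sum over the cosets of $\Gamma_0$ in $\Gamma$. The total error is at most $(2\gamma+\eta/4+M\gamma)|\Gamma_1|\le\eta|\Gamma_1|/2$. ∎

## 3.2 The lower bound

In this section, all objects depend on an index $k\to\infty$, which we usually suppress. The symbols $O(1)$, $O(m)$, $o(\cdot)$ and $\asymp$ refer to this limit, with constants independent of $k$.

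**Lemma 7.** *Suppose $U\subseteq G$ is covered by $O(1)$ progressions of rank $O(1)$ and size $\asymp m$. After passing to a subsequence, there are a fixed number of models $\Pi_1,\dots,\Pi_r$ of fixed ranks $d_i$, and sets $X_i$ of fixed sizes, such that*
$$|Q_i(1)|\asymp m,\qquad U\subseteq\bigcup_i\big(X_i+Q_i(1)\big), \tag{6}$$
*and the following hold for every fixed $s\ge1$:*

*(i) If $i\ne j$, then $\max_a|Q_i(s)\cap(a+Q_j(s))|=o(m)$.*

*(ii) For large $k$, each $\Pi_i$ is $s$-regular.*

*(iii) For large $k$ and each $i$, the sets $a+Q_i(s)$ with $a\in X_i$ are disjoint.*

*Proof.* Among all subsequences and systems satisfying (6), choose one that minimizes $\sum_i(d_i+1)$, and subject to this, $\sum_i|X_i|$. Suppose that a conclusion fails for some $s$. In each case we pass to a further subsequence and contradict minimality.

If (i) fails, then some $Y=Q_i(s)\cap(a+Q_j(s))$ has size $\asymp m$. By (4), $|Q_i(1)+Y|=O(m)$. Ruzsa's covering lemma [23, Lemma 2.14] covers $Q_i(1)$ by at most $|Q_i(1)+Y|/|Y|=O(1)$ translates of $Y-Y\subseteq Q_j(2s)$. By (4), we can then discard $\Pi_i$ and enlarge $X_j$.

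If (ii) fails, Lemma 5 lowers one rank and preserves (6) after $X_i$ is enlarged.

If (iii) fails, then $a'+Q_i(1)\subseteq a+Q_i(2s+1)$ for distinct $a,a'\in X_i$. Rescale $\Gamma_i$ by $1/(2s+1)$ and discard $a'$. ∎

*Proof of Theorem 1(a).* Suppose that for every $k$, some $f=f_k$ violates the inequality with $n=k$. Scale $f$ so that $\|f\|_1\|f\|_A=1$, and define $m$ by
$$\|f\|_1=m^{1/2},\qquad\|f\|_A=m^{-1/2}.$$
By (2), $\operatorname{ns}(f)\operatorname{ns}(\hat f)/N=\|f\|_2^{-4}$. Hence $\kappa_d^{-1/4}\le\|f\|_2\le1$.

Fix a small $\delta>0$. Bounds written $O(\delta)$ or $O(\sqrt\delta)$ hold for large $k$, with constants depending only on $d$.

**Step 1: splitting by rank.** The set $T=\{x:|f[x]|\ge\delta^2m^{-1/2}\}$ satisfies $|T|\le m/\delta^2$ and $\|f-P_Tf\|_2\le\delta$. Apply Lemma 4 and then Lemma 7. Call an index $i$ *low* if $d_i<d$, and *high* otherwise. Let $U_-$ and $U_+$ be the unions of the sets $X_i+Q_i(1)$ over the low and high indices, and put $\alpha_\pm=\|f1_{U_\pm}\|_2$.

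Outside $U_-\cup U_+$, the function $f$ has $2$-norm at most $2\delta$. Since $|f|\le m^{-1/2}$, a set of size $o(m)$ carries $2$-norm $o(1)$ and $1$-norm $o(m^{1/2})$. By (i), this applies to $U_-\cap U_+$. Therefore
$$\alpha_-^2+\alpha_+^2=\|f\|_2^2+O(\delta). \tag{7}$$

**Step 2: approximating the low part.** Let $v=f1_{U_-}$. For low $i$, let $\psi_i$ be the plateau of $(X_i+Q_i(1),Q_i(1))$. It is supported in $X_i+Q_i(3)$ and has $\|\psi_i\|_A=O(1)$. By (i), outside a set of size $o(m)$, the sum of these $\psi_i$ lies in $[0,1]$, equals $1$ on $U_-$, and vanishes on $U_+$. Hence $\|v-\sum_i\psi_if\|_2=O(\delta)$.

By Lemma 3, each $\psi_if$ is within $\delta/r$ of a sum of combs of $\Pi_i$ with weight $O(m\cdot m^{-1/2}\cdot m^{-1/2})=O(1)$. Lemma 1 then gives a sum $h$ of $O(1)$ combs of the low models, each of norm at most $\|f\|_2$, with $\|v-h\|_2=O(\delta)$. For large $k$, this sum has at most $k$ terms, so
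$$\sigma_{k,d}(f)\,\|f\|_2\le\alpha_++O(\delta). \tag{8}$$

**Step 3: bounding the low part.** By Lemma 2(a) and (d), there are a fixed $R$ and a union $W$ of $O(1)$ sets $\chi Q_i'(R)$, with $i$ low, such that $\|h-P_Wh\|_2\le\delta$. It follows that $\|v-P_Wv\|_2=O(\delta)$. Define $\lambda,\mu\in[0,1]$ by
$$\|P_Wf\|_A=\lambda m^{-1/2},\qquad\|v\|_1=\mu m^{1/2}.$$
Then
$$\alpha_-^2=\langle f,v\rangle\le|\langle P_Wf,v\rangle|+O(\delta)\le\lambda\mu+O(\delta). \tag{9}$$

**Step 4: bounding the high part.** Fix $\eta\in(0,1]$ with $\eta\sum_j|X_j||Q_j(1)|\le\delta m$ for all $k$. Fix $s$ large enough for Lemma 6 with this $\eta$ and each high rank. Let $Z$ be the union of the sets $X_j+Q_j(s)$ over high $j$, so that $|Z|=O(m)$. We claim that
$$\|(P_Wf)1_Z\|_2=o(1). \tag{10}$$
By Lemma 2(e), $P_Wf$ is a sum of $O(1)$ functions $\chi\cdot(c*g_i)$, where $i$ is low, $g_i=g_{\Pi_i}$ and $\|c\|_2=O(1)$. Jensen's inequality gives
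$$\|(c*g_i)1_Z\|_2^2\le\|c\|_2^2\max_a\sum_{x\in Z}g_i[x-a].$$
Lemma 2(b) gives $\|g_i\|_\infty=O(1/m)$. By (i) and Lemma 2(d), the maximum is at most $o(1)+2^{d/2}e^{-\pi b^2/2}$ for every fixed $b$. This proves (10).

Now let $f'=f-P_Wf$, so that $\|f'\|_A=(1-\lambda)m^{-1/2}$. By (ii), we may apply Lemma 6 to $f'$ on each $a+Q_j(1)$ with $j$ high and $a\in X_j$. Using (10) and $\kappa_{d_j}\ge\kappa_d$, we obtain
$$\alpha_+^2\le\kappa_d^{-1/2}(1-\lambda)m^{-1/2}\sum_{j\text{ high}}\ \sum_{a\in X_j}\ \sum_{x\in a+Q_j(s)}|f'[x]|+\delta+o(1).$$
By (10) and Cauchy–Schwarz, replacing $f'$ with $f$ changes the triple sum by $o(m^{1/2})$. By (i) and (iii), the sets $a+Q_j(s)$ meet each other and $U_-$ in only $o(m)$ points. The triple sum is therefore at most $(1-\mu+o(1))m^{1/2}$, and
$$\kappa_d^{1/2}\alpha_+^2\le(1-\lambda)(1-\mu)+O(\delta). \tag{11}$$

**Step 5: combining the bounds.** By (9), (11) and Cauchy–Schwarz,
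$$\alpha_-+\kappa_d^{1/4}\alpha_+\le\sqrt{\lambda\mu}+\sqrt{(1-\lambda)(1-\mu)}+O(\sqrt\delta)\le1+O(\sqrt\delta).$$
Put $\tau=\alpha_+/(\alpha_-^2+\alpha_+^2)^{1/2}$. Together with (7), this gives $\|f\|_2^{-4}\ge\Phi_d(\tau)-O(\sqrt\delta)$. Also, (7) and (8) give $\sigma_{k,d}(f)\le\tau+O(\delta)$. Since $\Phi_d$ is nondecreasing and uniformly continuous, for small $\delta$ and large $k$ we get
$$\|f\|_2^{-4}\ge\Phi_d(\sigma_{k,d}(f))-\epsilon.$$
This contradicts the choice of $f_k$. ∎

## 3.3 Near equality in the sharpened principle

Our examples come from sampling functions on $\mathbb R^d$, as in [16, Theorem 4]. We identify $\mathbb Z_q^d$ with the integer points of $(-q/2,q/2]^d$ and write $N=q^d$.

**Lemma 8.** *For every $\eta>0$ there is a nonzero $F\in C_c^\infty(\mathbb R^d)$ such that, for large $q$, the unit vector $f_q\in\ell(\mathbb Z_q^d)$ proportional to $F(x/\sqrt q)$ satisfies*
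$$\max\{\|f_q\|_1,\|\hat f_q\|_1\}\le(\kappa_d^{1/4}+\eta)N^{1/4}.$$

*Proof.* Start with a near-minimizer for $\kappa_d$. Multiply it by a wide function $\theta$ as in Lemma 6, and convolve it with a narrow, smooth, compactly supported probability density. Neither step increases $\|F\|_1$ or $\|\hat F\|_1$, and $\|F\|_2$ changes arbitrarily little. After a dilation, we have $\|F\|_1=\|\hat F\|_1<(\kappa_d^{1/4}+\eta)\|F\|_2$.

Let $f[x]=F(x/\sqrt q)$. For large $q$, Poisson summation gives $\hat f[y]=\sum_{j\in\mathbb Z^d}\hat F((y+qj)/\sqrt q)$. By convergence of Riemann sums,
$$\|f\|_1\sim\sqrt N\|F\|_1,\qquad\|f\|_2^2\sim\sqrt N\|F\|_2^2,\qquad\|\hat f\|_1\le(1+o(1))\sqrt N\|\hat F\|_1 .$$
Normalizing $f$ gives the result. ∎

**Lemma 9.** *As $q\to\infty$, we have $\langle f_q,h\rangle\to0$, uniformly over unit Gaussian combs $h$ of rank less than $d$.*

*Proof.* The function $f_q$ is supported in a box $I=\{-\ell,\dots,\ell\}^d$ with $\ell\asymp\sqrt q$, and $\|f_q\|_\infty=O(|I|^{-1/2})$. Suppose the inner products stay away from $0$ along a subsequence, for combs proportional to $\chi\,g_\Pi[\,\cdot-a]$. Below, $c_1,c_2>0$ are independent of $q$.

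Put $u=g_\Pi/g_\Pi[0]$ and $w=\|u\|_1$. Lemma 2(c) gives $\|u\|_2^2\ge2^{-d/2}w$, so
$$c_1(|I|w)^{1/2}\le\sum_{x\in I}u[x-a]\le\min\{|I|,w\}.$$
Thus $w\asymp|I|$, and $|Q(1)|=O(|I|)$ by Lemma 2(b). By Lemma 2(d), there is a fixed $R$ for which $S=I\cap(a+Q(R))$ has at least $c_2|I|$ points.

For each $i$, some line parallel to the basis vector $e_i$ contains at least $c_2(2\ell+1)$ points of $S$. Hence, for large $q$, the set $Q(2R)$ contains $b_ie_i$ for some $c_2\ell\le b_i\le2\ell$. Fix integers $L\ge3/c_2$ and $s\ge1$. For large $q$, the $s^d$ sets
$$S+L\sum_{i=1}^dj_ib_ie_i,\qquad0\le j_i<s,$$
are disjoint, and they lie in $a+Q(R+2RLds)$. Since the rank is at most $d-1$, (4) gives
$$c_2s^d|I|\le(1+2R+4RLds)^{d-1}|Q(1)|.$$
This is false when $s$ is large enough. ∎

*Proof of Theorem 1(b).* If $\Phi_d(\sigma)=\kappa_d$, replace $\sigma$ with $1$. In all cases we then have $\Phi_d(\sigma)=(\sqrt{1-\sigma^2}+\kappa_d^{1/4}\sigma)^4$.

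Let $q\to\infty$ through perfect squares. Let $h_0$ be the indicator of the subgroup $(\sqrt q\,\mathbb Z_q)^d$, scaled to have unit $2$-norm. Then $\|h_0\|_1=\|\hat h_0\|_1=N^{1/4}$. Put
$$f=\sqrt{1-\sigma^2}\,h_0+\sigma f_q.$$
By Lemma 9, $\|f\|_2\to1$. Moreover, every sum $h$ allowed in Definition 2 satisfies
$$\|f-h\|_2\ge|\langle f-h,f_q\rangle|\ge\sigma-o(1).$$
By Lemma 8, both $\|f\|_1$ and $\|\hat f\|_1$ are at most $(\Phi_d(\sigma)^{1/4}+\eta)N^{1/4}$. Take $\eta$ small and then $q$ large. ∎

# IV. Near equality with explicit bounds

In this chapter, we prove Theorem 2. Lemma 4 covers most of $f$ by progressions, but these may overlap heavily, and combining their plateaus by inclusion–exclusion has exponential cost. We avoid this cost with a cutoff that only has to be simple on one translate at a time.

## 4.1 A locally simple cutoff

Throughout this section and the next lemma, $C$ denotes absolute constants. We write $3V=V+V+V$.

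**Lemma 10.** *Let $V_1,\dots,V_r\subseteq G$ be symmetric sets containing $0$, with $|3V_i|\le K|V_i|$. Let $J\subseteq\{1,\dots,r\}$, and for each $j\in J$ suppose that $|V_j|\le M$ and $a_j\in G$. Let $0<\eta\le1/2$ and $L=\log(2rK/\eta)$. Then there is $\psi:G\to[0,1]$ such that:*

*(i) $\psi=1$ on $a_j+V_j$ for every $j\in J$.*

*(ii) $\|\psi\|_1\le e^{CL^2}M$.*

*(iii) For every $i$ and $a\in G$, some $\psi':G\to[0,1]$ has $\|\psi'\|_A\le e^{CL^3}$ and $\sum_{x\in a+V_i}|\psi[x]-\psi'[x]|\le\eta|V_i|$.*

*Proof.* Let $\nu=r^{-1}\sum_i1_{3V_i}/|3V_i|$ and $\theta=\eta/(4r^2K)$. For $j\in J$ and integers $t\ge0$, define
$$u_{j,t}=1_{a_j+V_j}*\nu^{*t},\qquad Y_{j,t}=\{x:u_{j,t}[x]\ge\theta^t\}.$$
Then $Y_{j,0}=a_j+V_j$ and $|Y_{j,t}|\le\theta^{-t}|V_j|$. These sets have two further properties:
$$Y_{j,t}+V_j\subseteq Y_{j,t+1}, \tag{12}$$
$$|Y_{j,t}\cap(a+V_i)|\ge\frac{\eta|V_i|}{4r}\quad\Longrightarrow\quad a+V_i\subseteq Y_{j,t+1}. \tag{13}$$
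For (12), note that $(1_{V_j}*\nu)[y+v]\ge(rK)^{-1}1_{V_j}[y]$ for all $y\in G$ and $v\in V_j$. Translate by $a_j$ and convolve with $\nu^{*t}$. For (13), note that $\nu[x-y]\ge(rK|V_i|)^{-1}$ for $x,y\in a+V_i$. Summing over $y\in Y_{j,t}\cap(a+V_i)$ gives $u_{j,t+1}[x]\ge\theta^{t+1}$.

Let $\psi_{j,t}$ be the plateau of $(Y_{j,t},V_j)$. By (3) and (12), it vanishes outside $Y_{j,t+2}$, and
$$\|\psi_{j,t}\|_1\le\theta^{-t-1}M,\qquad\|\psi_{j,t}\|_A\le\theta^{-(t+1)/2}.$$
Take independent random integers $t_j\ge0$ with $\Pr(t_j\ge t)=2^{-t}$. Let $t^*=\lceil\log_2(2r)\rceil$, and let $\mathcal E$ be the event that every $t_j<t^*$. Then $\Pr(\mathcal E)\ge1/2$. Define
$$\Psi=1-\prod_{j\in J}(1-\psi_{j,t_j}),\qquad\psi=\mathbb E[\Psi\mid\mathcal E].$$
Property (i) holds because the sets $Y_{j,t}$ increase with $t$. Property (ii) holds because $\|\Psi\|_1\le r\theta^{-t^*}M$ on $\mathcal E$.

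For (iii), fix $Z=a+V_i$. Let $s_j\le\infty$ be the least $t$ with $Z\subseteq Y_{j,t}$. Call $j$ *full* if $t_j\ge s_j$, *partial* if $s_j-3\le t_j<s_j$, and *remote* otherwise. If $j$ is remote, then $Z\not\subseteq Y_{j,t_j+3}$. By (13), $\psi_{j,t_j}$ is then nonzero at fewer than $\eta|V_i|/(4r)$ points of $Z$.

Let $p_j$ and $q_j$ be the probabilities that $j$ is full and partial, respectively. The distribution of $t_j$ gives $q_j\le7p_j$. By independence,
$$\mathbb E\Big[1_{\{\text{no index is full}\}}\,(8/7)^{\#\{\text{partial indices}\}}\Big]=\prod_{j\in J}\big(1-p_j+q_j/7\big)\le1.$$
Let $k=\lceil\log(4/\eta)/\log(8/7)\rceil$. Call an outcome *bad* if no index is full and at least $k$ are partial. By Markov's inequality, $\Pr(\text{bad})\le\eta/4$, so $\Pr(\text{bad}\mid\mathcal E)\le\eta/2$.

Set $\Psi'=1$ if some index is full, and $\Psi'=0$ if the outcome is bad. In the remaining case, set
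$$\Psi'=1-\prod_{j\text{ partial}}(1-\psi_{j,t_j}).$$
On $\mathcal E$, we have $\|\Psi'\|_A\le1+(1+\theta^{-t^*/2})^k\le e^{CL^3}$. Unless the outcome is bad, $\Psi$ and $\Psi'$ differ at no more than $\eta|V_i|/4$ points of $Z$. Hence $\psi'=\mathbb E[\Psi'\mid\mathcal E]$ satisfies (iii). ∎

## 4.2 Approximation by Gaussian combs

**Lemma 11.** *Let $D\ge2$. Suppose that $U\subseteq G$ and $U'\subseteq\hat G$ are each unions of at most $e^D$ progressions of rank at most $D$. Suppose these progressions have size at most $M$ and $M'$, respectively, where $MM'\le e^DN$. If $\|f\|_2\le1$, then there is a sum $h$ of Gaussian combs of rank at most $D$, with weight at most $\exp(C(D\log D)^3)$, such that*
$$\|f-h\|_2\le\|f-P_Uf\|_2+\|f-P_{U'}f\|_2+e^{-D}.$$

*Proof.* Write $U'=\bigcup_l\chi_lQ_l'(1)$. Split $P_{U'}f=\sum_lf_l$, where the $\hat f_l$ have disjoint supports and $\hat f_l$ is supported in $\chi_lQ_l'(1)$. Gaussians are even, so Lemma 2(a), applied in $\hat G$, gives a Gaussian $g_l$ on $G$ of rank at most $D$ whose transform is proportional to the Gaussian of the $l$th model. Denote the sets associated with $g_l$ by $Q_l(s)$. By Lemma 2(e),
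$$f_l=\chi_l\sum_{a\in G}c_l[a]\,g_l[\,\cdot-a],\qquad\|c_l\|_2\le e^\pi.$$

Let $\gamma=e^{-4D-2\pi}/2$, $R=3\sqrt D$ and $A=(1+2R)^D$. By Lemma 2(d), $g_l$ has mass at most $\gamma$ outside $Q_l(R)$, and $\hat g_l$ has at least half its mass in $Q_l'(R)$. Using (4), Lemma 2(b) and $\|\hat g_l\|_\infty=N^{-1/2}$, we obtain
$$g_l[0]\,|Q_l(R)|\le e^\pi A,\qquad\|g_l\|_2^2\le\|\hat g_l\|_\infty\|\hat g_l\|_1\le2AM'/N. \tag{14}$$

Apply Lemma 10, taking the sets $a_j+V_j$ with $j\in J$ to be the progressions in $U$, and the remaining $V_i$ to be the sets $Q_l(R)$. Here $r\le2e^D$, and (4) allows $K=7^D$. Take $\eta=\gamma/(e^\pi A)$, so that $L=O(D\log D)$. We obtain a cutoff $\psi$ that equals $1$ on $U$. For each $l$ and $a$, we also obtain $\psi_{l,a}:G\to[0,1]$ with $\|\psi_{l,a}\|_A\le e^{CL^3}$ and
$$\sum_{x\in G}|\psi[x]-\psi_{l,a}[x]|\,g_l[x-a]\le2\gamma. \tag{15}$$
Indeed, the points of $a+Q_l(R)$ contribute at most $\gamma$ by (14), and the other points contribute at most $\gamma$.

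Let $E_l=\{a:\sum_x\psi[x]g_l[x-a]>\gamma\}$, so that $|E_l|\le\|\psi\|_1/\gamma$. For $a\notin E_l$, we replace $\psi_{l,a}$ with $0$, which preserves (15). Define
$$h_l=\chi_l\sum_{a\in E_l}c_l[a]\,\psi_{l,a}\,g_l[\,\cdot-a],\qquad h=\sum_lh_l.$$
The kernel $|\psi[x]-\psi_{l,a}[x]|\,g_l[x-a]$ has sums at most $1$ over $a$ and at most $2\gamma$ over $x$. Schur's test gives $\|\psi f_l-h_l\|_2\le e^\pi\sqrt{2\gamma}=e^{-2D}$. The error bound now follows from
$$f-h=(1-\psi)f+\psi\,(f-P_{U'}f)+\sum_l(\psi f_l-h_l).$$

Expanding each $\psi_{l,a}$ in characters writes $h_l$ as a sum of Gaussian combs. By Cauchy–Schwarz, its weight is at most $e^{CL^3}e^\pi|E_l|^{1/2}\|g_l\|_2$. By (14) and Lemma 10(ii),
$$|E_l|\,\|g_l\|_2^2\le\frac{e^{CL^2}M}{\gamma}\cdot\frac{2AM'}N\le\frac{2Ae^{CL^2+D}}\gamma .$$
Summing over $l$ gives the stated weight. ∎

*Proof of Theorem 2.* Assume $\|f\|_2=1$. We prove (b) first. The claim is trivial if $T$ or $W$ is empty, so assume neither is. Let $\delta=\epsilon/(4K)$, and let $D$ be given by Lemma 4 with $\beta/4$ in place of $\beta$. Enlarging its constant, we may assume $D\ge2$ and $e^D\ge1/\delta$.

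With $m=N/|W|$, Cauchy–Schwarz gives $\|P_Wf\|_A\le m^{-1/2}$, and we have $|T|\le Km\le m/\delta^2$. Lemma 4, applied to $P_Wf$ and $T$, gives a union $U$ of progressions of size at most $M=e^D|T|$ with
$$\|f-P_Uf\|_2\le\|f-P_Tf\|_2+\|f-P_Wf\|_2+\|(P_Wf)1_{T\setminus U}\|_2\le\epsilon_T+\epsilon_W+\delta.$$
Likewise, apply Lemma 4 in $\hat G$ to $\widehat{P_Tf}$ and $W$, with $m=N/|T|$. This gives a union $U'$ of progressions of size at most $M'=e^D|W|$ with $\|f-P_{U'}f\|_2\le\epsilon_T+\epsilon_W+\delta$.

Since $MM'\le e^{3D}N$, Lemma 11 applies with $3D$ in place of $D$. It places $f$ within $2\epsilon_T+2\epsilon_W+3\delta$ of a sum of combs of rank at most $3D$ and weight at most $B=\exp(O_\beta(\log^{3+\beta}(K/\epsilon)))$, where we may take $B\ge1$. For $n\ge B^2/\delta^2$, Lemma 1 reduces this sum to $n$ terms of norm at most $1$, with a further error of at most $\delta$. This proves (b).

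For (a), let $\epsilon'=\epsilon/5$, and put
$$T=\{x:|f[x]|\ge\epsilon'^2/\|f\|_1\},\qquad W=\{\chi:|\hat f[\chi]|\ge\epsilon'^2/\|\hat f\|_1\}.$$
Then $\|f-P_Tf\|_2\le\epsilon'$, $\|f-P_Wf\|_2\le\epsilon'$ and $|T||W|\le KN/\epsilon'^4$. Apply (b) with $K/\epsilon'^4$ and $\epsilon'$, and enlarge $C$. ∎

# V. Applications to cyclic groups

In this chapter, we apply Theorem 1 with $d=1$ to groups that have no subgroup of the relevant size.

## 5.1 Prime orders and almost all orders

*Proof of Corollary 1.* Let $\|f\|_2=1$, and let $h$ be a unit Dirac comb on a coset of $H$. Hölder's inequality in each domain gives
$$|\langle f,h\rangle|^2\le\min\Big\{\frac{\operatorname{ns}(f)}{|H|},\ \frac{\operatorname{ns}(\hat f)\,|H|}N\Big\}. \tag{16}$$
If all these inner products have modulus at most $\zeta$, then pairing with $f$ in Definition 2 gives $\sigma_{n,1}(f)\ge1-n\zeta$. Since $\Phi_1=\kappa_1$ on $[1/6,1]$, Theorem 1(a) yields $\operatorname{ns}(f)\operatorname{ns}(\hat f)\ge(\kappa_1-\epsilon)N$ whenever $\zeta$ is small enough in terms of $\epsilon$.

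(a) We may assume the product is at most $2N$, so both numerical sparsities are at most $2N/M$. As $|H|\in\{1,N\}$, (16) allows $\zeta=(2/M)^{1/2}$, which is small for large $M$. The functions in Lemma 8 show that $\kappa_1$ is optimal, since by (1) both of their numerical sparsities are of order $\sqrt N$.

(b) Lemma 8 gives the upper bound. For the lower bound, we may assume that both numerical sparsities are $O(\sqrt N)$. By hypothesis, $\min\{|H|,N/|H|\}=o(\sqrt N)$ uniformly in $H$, so (16) allows $\zeta=o(1)$. Hence
$$\operatorname{ns}(f)\operatorname{ns}(\hat f)\ge(\kappa_1-o(1))N, \tag{17}$$
and the arithmetic–geometric mean inequality finishes the proof. ∎

For each fixed $c>0$, the integers $N$ with a divisor in $[c\sqrt N,\sqrt N]$ have density zero, by Erdős's multiplication table theorem (see [8]). A diagonal argument then shows that Corollary 1(b) holds along a set of integers of density one.

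## 5.2 The demixing problem

Let $\mathcal F$ be the $N\times N$ unitary Fourier matrix. Uniformly stable demixing by $1$-norm minimization is governed by the smallest numerical sparsity in the kernel of $[I\ \mathcal F]$; see [15] and [16, Section 3.1]. A nonzero kernel vector has the form $z=(\hat f,-f)$, and
$$2\sqrt{\operatorname{ns}(f)\operatorname{ns}(\hat f)}\le\operatorname{ns}(z)=\tfrac12\Big(\sqrt{\operatorname{ns}(f)}+\sqrt{\operatorname{ns}(\hat f)}\Big)^2\le\operatorname{ns}(f)+\operatorname{ns}(\hat f).$$
Let $N$ be as in Corollary 1(b). If $\operatorname{ns}(z)\le3\sqrt N$, then both numerical sparsities are at most $6\sqrt N$, so (17) applies. Together with Lemma 8, this gives
$$\min_{0\ne z\in\operatorname{Ker}[I\ \mathcal F]}\operatorname{ns}(z)=(2\sqrt{\kappa_1}+o(1))\sqrt N .$$
By comparison, when $N$ is a perfect square, (1) and a Dirac comb show that the minimum is $2\sqrt N$.

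# VI. Conclusions and future work

Theorem 1 gives the asymptotically best improvement of the mixed-norm uncertainty principle in terms of the distance to sums of Gaussian combs of bounded rank. Theorem 2 shows that quasi-polynomially many Gaussian combs approximate every function within a constant factor of equality.

Three questions remain. The first is to evaluate $\kappa_d$, which is Problem 1.8 in [5]. By Corollary 1, the case $d=1$ is now equivalent to an extremal problem for the discrete Fourier transform. The second is to find a good explicit bound for $n(d,\epsilon)$ in Theorem 1. The third is to decide whether polynomially many combs suffice in Theorem 2. Our proof would not give this even under the polynomial Freiman–Ruzsa conjecture, because of the factor $e^{CL^3}$ in Lemma 10.

# Appendix A. Supporting material

**Claim 1.** *We have $\kappa_d\le\kappa_{d+1}$ and $\kappa_1\le\big(48/(2\pi^2+15)\big)^2<1.91$.*

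*Proof.* The first inequality follows by slicing, as in [6, Lemma 2.1]. Let $F,\hat F\in L^1(\mathbb R^{d+1})$, with $F$ continuous. Almost every slice $F(\cdot,y)$ is integrable, and by Fourier inversion its transform has $1$-norm at most $\|\hat F\|_1$. Thus
$$\|F(\cdot,y)\|_2^2\le\kappa_d^{-1/2}\|F(\cdot,y)\|_1\|\hat F\|_1.$$
Integrating over $y$ gives $\kappa_{d+1}\ge\kappa_d$.

For the second, use the Bohman window (see [13]). This is $F=u*u$, where $u(y)=\sqrt2\cos(\pi y)1_{\{|y|\le1/2\}}$. It vanishes outside $[-1,1]$, and on that interval
$$F(y)=(1-|y|)\cos(\pi y)+\pi^{-1}\sin(\pi|y|).$$
Both $F$ and $\hat F$ are nonnegative, so $\|\hat F\|_1=F(0)=1$ and $\|F\|_1=(\int u)^2=8/\pi^2$. Substituting $t=1-|y|$ gives
$$\|F\|_2^2=2\int_0^1\Big(\frac{\sin\pi t}\pi-t\cos\pi t\Big)^2dt=\frac13+\frac5{2\pi^2}.$$
Hence $\|F\|_1\|\hat F\|_1/\|F\|_2^2=48/(2\pi^2+15)$. ∎
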